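# Certified Improvement from Per-Agent Datasets and the Role of Pure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Multi-Agent Reinforcement Learning (MARL) scales when each agent logs only its own actions and the states it receives through an information-sharing graph. Such datasets never show how the actions of different agents interact. In this work, we ask how much improvement over the behavior policy they can certify, and whether an edge that carries no information about the game can raise this amount. We answer on a benchmark with $N\to\infty$ agents, whose individual actions carry a small total information $\mathbb I$ about the reward. Independent policies certify $\Theta(\mathbb I)$. If neighbors exchange pure noise, the complete graph certifies $(1+o(1))\sqrt{2\mathbb I/\ln(1/\mathbb I)}$, which is optimal, and an explicit graph of degree about $N^{2/3}$ already certifies $\mathbb I^{1/2+o(1)}$. Under polynomial concentrability, noise starts to help at degree $\sqrt N$: degree $N^{1/2-\eta}$ gives only $\Theta(\mathbb I)$, while degree $(1+o(1))\sqrt N$ can give $\Omega(\mathbb I^{3/4})$. The positive results extend to every common-reward Markov game, with no locality assumption on rewards or transitions.

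## 1 Introduction

Zamboni, Brunetti and Restelli [1] proposed an offline routine in which every agent collects its own dataset along an information-sharing graph and runs Fitted Q-Iteration on it (SCAM-FQI). They value a shared state by its Conditional Mutual Information (CMI) with the regression target, and suggest dropping states of low CMI. We keep their graph and per-agent logs, and ask what *any* method can guarantee from them, in the worst-case sense of safe policy improvement [2].

The obstacle is that individually good deviations can be jointly bad [3]. One remedy is a small step. It incurs a second-order error, so the guaranteed gain is quadratic in the measured advantage [4]; see [5] for an analysis free of the team size. Another remedy is to measure the interactions. Liu and Xiong [6], the closest recent work, show that per-agent statistics cannot distinguish complementary from conflicting agents, and reach a third-order error by estimating pairwise terms from joint trajectories. A third remedy is to fit an additive model, at the price of an assumption or a bias [7, 8].

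We instead cancel the interactions, to any fixed order, without observing them. The agents correlate their deviations so that the true likelihood ratio of the team is almost additive, like the weight that [7] uses for estimation. It is classical that correlation can help a team against an adversary [9]. To our knowledge, the rates below and their dependence on the graph are new.

**Notation.** We write $\nu$ for the uniform law on $\{\pm1\}^N$ and $Z(\sigma)=N^{-1/2}\sum_i\sigma_i$. For a function, $\|\cdot\|_p$ is the $L^p(\nu)$ norm; for a signed measure, $\|\cdot\|_1$ is the total absolute mass; for a vector, $\|\cdot\|$ is the Euclidean norm. The standard Gaussian density is $\phi$, the monic Hermite polynomials are $H_j$, and $\kappa_n$ is the $n$-th cumulant. The symbols $\xi,g$, with or without indices, denote independent standard Gaussians.

## 2 Problem Setting

We consider **Markov Games** with $N$ agents, finite action sets and a common reward, scaled so that the return $Y$ of an episode lies in $[-1,1]$. Let $J(\pi)=\mathbb E_\pi Y$. The information-sharing graph $\mathcal G$ is undirected, $\mathcal N_i$ consists of $i$ and its neighbors, and we call $k=\max_i|\mathcal N_i|$ the degree. Data come from a known behavior policy $\beta=\prod_i\beta_i(a_i\mid s_{\mathcal N_i})$.

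At the start of an episode, each agent $u$ may draw a random variable $x_u$, independent of everything else, and send it to its neighbors. We call this **pure noise**. A law $P$ on $\{\pm1\}^N$ is **$\mathcal G$-local** if it is the law of $(f_i(x_{\mathcal N_i}))_{i\le N}$ for some such variables and some functions $f_i$. Its concentrability is $C_2(P)=\|dP/d\nu\|_2^2$, which is at most the supremum ratio used in [1].

Our **benchmark** has one state, one step, actions $a_i\in\{\pm1\}$ and $\beta=\nu$. The reward $Y\in\{\pm1\}$ has an unknown mean $r(a)$ in

$$\mathcal R_\epsilon=\big\{r:\{\pm1\}^N\to[-1,1]\ :\ \mathbb E_\nu r=0,\ \ \mathbb E_\nu[r\,a_i]=\epsilon/\sqrt N\ \text{ for all } i\big\}.$$

These are exactly the games that produce one given law for every pair $(a_i,Y)$. Separately collected datasets of any size therefore cannot tell them apart. Their total information is $\mathbb I=\sum_i I(Y;a_i)$, which tends to $\epsilon^2/2$ as $N\to\infty$. A policy here is a $\mathcal G$-local law, and its **certified gain** is

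$$\Gamma(P)=\min_{r\in\mathcal R_\epsilon}\mathbb E_P\,r .$$

In asymptotic statements, $N\to\infty$ first and $\epsilon\to0$ afterwards.

## 3 Towards Certified Improvement in Offline MARL

**Data Collection:** Each agent fixes a *proposal* $\pi_i^+$. This is a policy depending on its local history, whose running likelihood ratio against $\beta_i$ never exceeds $2$. For uniform $\beta_i$, an example is to pick one time step and play the SCAM-FQI action there with probability $1/|\mathcal A_i|$, following $\beta_i$ otherwise. If $L_i$ is the ratio over the whole episode, the unilateral gain is

$$b_i=J(\pi_i^+,\beta_{-i})-J(\beta)=\mathbb E_\beta[(L_i-1)Y].$$

Let $b=N^{-1/2}\sum_i b_i$. Each dataset $\mathcal D_i$ contains $n$ fresh local episodes, independent across agents, which record $s_{\mathcal N_i}$, $a_i$ and the rewards. By Hoeffding's inequality, with probability at least $1-\delta$,

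$$b\ \ge\ \frac1{n\sqrt N}\sum_i\sum_{\mathcal D_i}(L_i-1)Y-\sqrt{\frac{2\ln(1/\delta)}{n}}. \tag{1}$$

This lower bound is the only statistic that the agents need to aggregate.

**Deployment:** The running ratio of $\pi_i^+$ is a martingale in $[0,2]$ starting at $1$. Hence $2$ minus this ratio is the running ratio of another local policy, the *mirror* $\pi_i^-$. In each episode, the agents use noise to draw signs $\sigma\sim P$, and agent $i$ follows $\pi_i^{\sigma_i}$. Call the resulting policy $\pi^P$. In the benchmark, the proposal "play $+1$" has mirror "play $-1$", so $\pi^P=P$ and $b=\epsilon$.

**Improvement Guarantees:** We first reduce improvement to a sampling problem. Define

$$\operatorname{err}(P,t)=\|P-(1+tZ)\nu\|_1 .$$

**Lemma 3.1.** *For every law $P$ and every $t\ge0$, we have $J(\pi^P)-J(\beta)\ge tb-\operatorname{err}(P,t)$.*

*Proof.* Given $\sigma$, the expected return is

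$$F(\sigma)=\mathbb E_\beta\Big[Y\prod_i\big(1+\sigma_i(L_i-1)\big)\Big]\in[-1,1].$$

Thus $\mathbb E_\nu F=J(\beta)$ and $\mathbb E_\nu[\sigma_iF]=b_i$, which gives $\mathbb E_\nu[(1+tZ)F]=J(\beta)+tb$. Replacing $(1+tZ)\nu$ by $P$ costs at most $\operatorname{err}(P,t)$. ∎

On our sparse graphs, the agents will be able to add cubic polynomials of Gaussians to $Z$. The next two lemmas show that this is enough to cancel every order.

**Lemma 3.2 (Cubics realize all higher cumulants).** *For every $m\ge3$ and $c\in\mathbb R^{m-2}$, there is a finite sum $X=\sum_l p_l(\xi_l)$ of centered polynomials of degree at most $3$ with $(\kappa_3(X),\dots,\kappa_m(X))=c$.*

*Proof.* We first show that, for each $n\ge3$, the cumulant $\kappa_n$ takes both signs on cubics. The diagram formula [10] states that the joint cumulant of $H_{d_1}(\xi)/d_1!,\dots,H_{d_n}(\xi)/d_n!$ is $\sum_M\prod_{u<v}1/M_{uv}!$. The sum runs over connected loopless multigraphs on $\{1,\dots,n\}$ with degrees $d_v$, and $M_{uv}$ are the edge multiplicities. Apply it to

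$$X_\eta=\sum_{d=1}^3\eta^{d-1}\alpha_dH_d(\xi)/d! .$$

A multigraph with $E$ edges carries the factor $\eta^{2E-n}$, so trees give the leading term. There are $(n-2)!/\prod_v(d_v-1)!$ labeled trees with degrees $d_v$. Therefore

$$\kappa_n(X_\eta)=\eta^{n-2}(n-2)!\,[z^{n-2}]\big(\alpha_1+\alpha_2z+\alpha_3z^2/2\big)^n+O(\eta^n).$$

Choose $\alpha_1+\alpha_2z+\alpha_3z^2/2=1-(y+z)^2$. The leading coefficient becomes $\frac{d^{n-2}}{dy^{n-2}}(1-y^2)^n$. This nonzero polynomial integrates to zero over $[-1,1]$, so it takes both signs.

Let $\mathcal K\subseteq\mathbb R^{m-2}$ be the set of attainable vectors. Cumulants add over independent sums, so $\mathcal K$ and its closure $\overline{\mathcal K}$ are closed under addition. We show by induction that $\overline{\mathcal K}$ contains $V_n=\{c: c_j=0\text{ for }j>n\}$, starting from $V_2=\{0\}$.

The sum of $S$ independent copies of $\lambda S^{-1/n}p(\xi)$ has $n$-th cumulant $\lambda^n\kappa_n(p(\xi))$, which can be any real number. Its higher cumulants vanish as $S\to\infty$. Its lower ones can be corrected by adding an element of $V_{n-1}\subseteq\overline{\mathcal K}$. This completes the induction, so $\mathcal K$ is dense.

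Finally, $\sum_{j=1}^{m-2}\lambda_jH_2(\xi_j)$ has $\kappa_n=2^{n-1}(n-1)!\sum_j\lambda_j^n$. At distinct positive $\lambda_j$, the Jacobian of this map is a nonzero multiple of a Vandermonde determinant. So $\mathcal K$ contains a nonempty open set $O$. For any $c$, the open set $c-O$ meets $\mathcal K$, and hence $c\in\mathcal K+O\subseteq\mathcal K$. ∎

For a centered $X$ with finite moments, put $v=1+\operatorname{Var}X$. Let $h_t$ be the density of $t+tX+\sqrt{1-vt^2}\,g$, with $g$ independent of $X$. The following is an Edgeworth-type expansion.

**Lemma 3.3.** *Let $m\ge2$, and suppose $\kappa_n(X)=(-1)^{n-1}(n-1)!$ for $3\le n\le m$. Then $\int|h_t(z)-(1+tz)\phi(z)|\,dz=O(t^{m+1})$ as $t\to0$.*

*Proof.* For $vt^2\le1/2$, the $j$-th derivative in $t$ of the Gaussian density with mean $ty$ and variance $1-vt^2$ has $L^1(dz)$ norm at most $C_j(1+|y|)^j$. Averaging over $y=1+X$ shows that $h_t$ has a Taylor expansion of order $m$ in $L^1(dz)$, with remainder $O(t^{m+1})$.

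The prescribed cumulants are the Taylor data of $\ln(1+\cdot)$, and our choice of mean and variance matches its first two terms. So, for fixed $s$, the Fourier transform of $h_t$ is $e^{-s^2/2}(1+\mathrm ist)+O(t^{m+1})$. The Taylor coefficients of $h_t$ are therefore $\phi,\ z\phi,\ 0,\dots,0$. ∎

We now introduce the graphs. For $d\ge2$ and a prime $q$, let $\mathcal G_{d,q}$ be the classical polarity graph. Its vertices are the one-dimensional subspaces of $\mathbb F_q^{d+1}$, and two are adjacent when they are orthogonal. The set $i^\perp\subseteq\mathcal N_i$ of vertices orthogonal to $i$ satisfies

$$|i^\perp|=\frac{q^d-1}{q-1},\qquad |i^\perp\cap j^\perp|=\frac{q^{d-1}-1}{q-1}\quad(i\ne j).$$

The graph thus has diameter two, and $k\sim N^{1-1/d}$ as $q\to\infty$. The ratio $\rho=|i^\perp\cap j^\perp|/|i^\perp|$ satisfies $N\rho^d\to1$.

**Lemma 3.4 (Local sampling).** *Let $X=\sum_l p_l(\xi_l)$ be a finite sum of centered polynomials of degree at most $d$. There is $t_0>0$ such that, for each $t\in(0,t_0]$, some $\mathcal G_{d,q}$-local laws satisfy*

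$$\operatorname{err}(P,t)\ \longrightarrow\ \int|h_t(z)-(1+tz)\phi(z)|\,dz\qquad(N\to\infty).$$

*If $X=0$, the same holds on any graphs of diameter at most two, with $P\le2\nu$.*

*Proof.* **Step 1: a simulated noisy broadcast.** For each $l$, every agent $u$ sends a standard Gaussian $\zeta_{u,l}$, and agent $i$ computes $\Xi_{i,l}=|i^\perp|^{-1/2}\sum_{u\in i^\perp}\zeta_{u,l}$. For fixed $l$, these variables have unit variance and pairwise correlation $\rho$. In law, we may therefore write

$$\Xi_{i,l}=\sqrt\rho\,\xi_l+\sqrt{1-\rho}\,\xi_{i,l}.$$

Fix bounded functions $\psi_1,\dots,\psi_d$ with $\mathbb E[\psi_j(\xi)H_{j'}(\xi)]=j!\,\mathbf 1\{j=j'\}$ for $0\le j'\le d$. Linear combinations of the functions $H_{j'}\mathbf 1_{[-1,1]}$ will do, since their Gram matrix is invertible. Mehler's formula, $\mathbb E[H_j(\Xi_{i,l})\mid\xi_l]=\rho^{j/2}H_j(\xi_l)$, gives

$$\mathbb E[\psi_j(\Xi_{i,l})\mid\xi_l]=\rho^{j/2}H_j(\xi_l)+O_{L^2}(\rho^{(d+1)/2}).$$

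Write $p_l=\sum_{j=1}^dc_{lj}H_j$, and let agent $i$ compute

$$M_i=3t\sum_{l,j}c_{lj}\,(N\rho^j)^{-1/2}\,\psi_j(\Xi_{i,l}).$$

Since $N\rho^j\ge N\rho^d\to1$, we have $|M_i|\le1$ when $t_0$ is small. Moreover,

$$\tfrac13\sqrt N\,\mathbb E[M_i\mid(\xi_l)_l]=tX+O_{L^2}(\sqrt\rho). \tag{2}$$

If $X=0$, we skip this step and set $M_i=0$.

**Step 2: negative correlation.** Put $c_0=\frac13\sqrt{2/\pi}$, $\alpha=t/c_0$ and $\lambda=v\alpha^2$. Shrink $t_0$ so that $\lambda\le1/4$. For each pair $\{i,j\}$, one agent in $\mathcal N_i\cap\mathcal N_j$ sends a fresh standard Gaussian $y_{ij}=-y_{ji}$. Using a private $g_i$, agent $i$ forms

$$G_i=\alpha/\sqrt N+\sqrt{1-\lambda}\,g_i+\sqrt{\lambda/N}\sum_{j\ne i}y_{ij}.$$

The vector $G$ has covariance $I-\lambda\mathbf 1\mathbf 1^\top/N$. Its density against the standard Gaussian law is thus $R(\bar G)$, where $\bar G=N^{-1/2}\sum_iG_i$ and $R$ is the ratio of the $\mathcal N(\alpha,1-\lambda)$ density to $\phi$. The function $R$ is continuous, and

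$$\sup R=(1-\lambda)^{-1/2}e^{1/(2v)}\le2 .$$

**Step 3: the signs.** Each agent privately picks one of three options, with probability $1/3$ each. It sets $\sigma_i$ to a fair sign, to $\operatorname{sign}G_i$, or to a random sign of mean $M_i$. The resulting law $P$ is local and exchangeable. If $X=0$, a standard Gaussian $G$ would give $\sigma\sim\nu$, so $P\le2\nu$.

Let $\mathcal U$ be the set of agents that picked the first option, and let $Z'=N^{-1/2}\sum_{i\notin\mathcal U}\sigma_i$. Suppose for a moment that $G$ is standard. Given $(\xi_l)_l$, the pairs $(\sigma_i\mathbf 1\{i\notin\mathcal U\},G_i)$ are then i.i.d. with bounded third moments. Their second moments are $2/3$ and $1$, and their mixed moment is $c_0$. By (2) and Lyapunov's central limit theorem,

$$(Z',\bar G)\Rightarrow\Big(tX+c_0g_1+\sqrt{2/3-c_0^2}\,g_2,\ \ g_1\Big).$$

Reweighting by the bounded continuous function $R(\bar G)$ shows that, for the actual $G$,

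$$Z'\Rightarrow t+tX+\sqrt{2/3-vt^2}\,g .$$

**Step 4: total variation.** Let $\tilde Z=Z+U/\sqrt N$, with $U$ independent and uniform on $[-1,1]$. Since $|\mathcal U|/N\to1/3$ in probability, the de Moivre–Laplace local limit theorem applies to the fair signs, conditionally on $(\mathcal U,Z')$. It puts $\tilde Z$ within $o(1)$ of $Z'+g/\sqrt3$ in total variation. By Step 3 and Scheffé's lemma, the density of $\tilde Z$ under $P$ tends to $h_t$ in $L^1(dz)$.

Under the signed measure $(1+tZ)\nu$, the density of $\tilde Z$ tends to $(1+tz)\phi$ in $L^1(dz)$, by the same local theorem and $\mathbb E_\nu Z^2=1$. Both measures are exchangeable and $\tilde Z$ determines $Z$, so the distance between these two densities equals $\operatorname{err}(P,t)$. ∎

We can now state the guarantees.

**Theorem 3.5 (Improvement from pure noise).** *Let $\epsilon\in(0,1)$. In each case below there is a $\mathcal G$-local law $P$, not depending on the game, with the stated gain in every common-reward Markov game and for all proposals with $b\ge\epsilon$.*

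| | Graph | Degree | $J(\pi^P)-J(\beta)$ is at least |
|---|---|---|---|
| (a) | any, with no noise sent | any | $\epsilon^2/4$, with $C_2(P)\le2$ |
| (b) | any of diameter at most two | can be $\sim N^{1/2}$ | $c\,\epsilon^{3/2}$, with $P\le2\nu$ |
| (c) | $\mathcal G_{2,q}$ | $\sim N^{1/2}$ | $c\,\epsilon^{4/3}$ |
| (d) | $\mathcal G_{3,q}$ | $\sim N^{2/3}$ | $c_m\,\epsilon^{1+1/m}$, for any fixed $m\ge3$ |
| (e) | one agent adjacent to all | $N$ | $(1-2t)\,t\epsilon$, where $t=(2\ln(1/\epsilon))^{-1/2}$ |

*Here $c>0$ is absolute, $c_m>0$ depends only on $m$, and (b)–(d) require $N\ge N_0(\epsilon,m)$.*

*Proof.* We use Lemma 3.1 throughout.

(a) This is the usual small step, included for comparison. Take independent signs of mean $t/\sqrt N$, with $t=\epsilon/2$. Then $C_2(P)\le e^{t^2}$, and Parseval's identity gives $\operatorname{err}(P,t)^2\le e^{t^2}-1-t^2\le t^4$.

(b)–(d) For (b), take $m=2$ and $X=0$. For (c), take $m=3$ and $X=4^{-1/3}H_2(\xi)$, which has $\kappa_3=2$. For (d), take the $X$ that Lemma 3.2 provides for the cumulants of Lemma 3.3. By Lemmas 3.3 and 3.4, $\operatorname{err}(P,t)\le Ct^{m+1}$ for each sufficiently small $t$ and all large $N$. Taking $t=c'\epsilon^{1/m}$ with $c'$ small gives a gain of at least $t\epsilon/2$.

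(e) We truncate, in the spirit of the rounding in [11]. The central agent samples and sends $\sigma\sim P=(1+tZ)_+\nu/(1+\omega)$, where

$$\omega=\mathbb E_\nu(1+tZ)_-\le t\int_{1/t}^\infty e^{-z^2/2}dz\le t^2\epsilon .$$

Then $\operatorname{err}(P,t)\le2\omega$. ∎

Combined with (1), these are finite-sample certificates. They contain neither a joint concentrability coefficient nor the locality errors $\epsilon_r,\epsilon_{\mathbb P}$ of [1]. The comparison is with the behavior policy rather than the optimal one.

## 4 Limits: The One-Step Benchmark

Fix $\epsilon\in(0,1/10]$ and consider a sequence of laws $P$ with $N\to\infty$. Call the sequence *singular* if some sets $B$ satisfy $\nu(B)\to0$ and $P(B)\to1$.

**Lemma 4.1.** *If $|\mathbb E_Pe^{\mathrm iZ}|\to e^{-1/2}$, then $\limsup\Gamma(P)\le\sqrt e\,\epsilon^2$. If the sequence is singular, then $\Gamma(P)\to-1$.*

*Proof.* Let

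$$r_0=\lambda_N\sin Z+\tfrac12(\cos Z-\mathbb E_\nu\cos Z),\qquad\lambda_N=\epsilon/\mathbb E_\nu[Z\sin Z]\to\sqrt e\,\epsilon .$$

For large $N$ we have $|r_0|\le0.98$, and $r_0\in\mathcal R_\epsilon$ by symmetry. Under the first hypothesis,

$$\limsup\mathbb E_Pr_0\le e^{-1/2}\Big(\sqrt{e\epsilon^2+1/4}-\tfrac12\Big)\le\sqrt e\,\epsilon^2 .$$

Now suppose the sequence is singular. Every affine function $\ell$ satisfies $\|\ell\|_2\le\sqrt3\|\ell\|_1$ by Khintchine's inequality. Hence $\|\ell\mathbf 1_B\|_1\le\sqrt{3\nu(B)}\,\|\ell\|_1$, and

$$|\mathbb E_\nu[(1+r_0)\mathbf 1_B\,\ell]|\le o(1)\,\|\ell\mathbf 1_{B^c}\|_1$$

uniformly in $\ell$. By the Hahn–Banach theorem, some $h$ supported on $B^c$, with $\|h\|_\infty=o(1)$, satisfies $\mathbb E_\nu[h\ell]=\mathbb E_\nu[(1+r_0)\mathbf 1_B\ell]$ for all affine $\ell$. For large $N$, the function $r_0-(1+r_0)\mathbf 1_B+h$ lies in $\mathcal R_\epsilon$ and equals $-1$ on $B$. ∎

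A sparse graph can change the variance of $Z$, for instance by pairing agents. The next lemma shows that the price is a law far from $\nu$. Local laws are read-$k$ families in the sense of [12], and we use the characteristic-function form of Stein's method [13].

**Lemma 4.2.** *Let $P$ be local for a graph of degree $k$. Then $|\mathbb E_Pe^{\mathrm iZ}|\to e^{-1/2}$ in each of these cases:*

- *(A) $k\le N^{1/2-\eta}$ and $C_2(P)\le N^K$, for fixed $\eta,K>0$;*
- *(B) $k=o(N^{1/4})$ and no subsequence is singular.*

*Proof.* Let $\mu=\mathbb E_Pa$, $\bar a=a-\mu$, $\bar Z=Z-\mathbb E_PZ$ and $\varphi(s)=\mathbb E_Pe^{\mathrm is\bar Z}$. Let $A_{jl}=\mathbf 1\{\mathcal N_j\cap\mathcal N_l\ne\emptyset\}$. The row sums of $A$ are at most $k^2$. Put $T=Aa/\sqrt N$ in case (A) and $T=A\bar a/\sqrt N$ in case (B).

In both cases $\bar a_j$ is independent of $\bar Z-T_j$, so

$$\varphi'(s)=\frac{\mathrm i}{\sqrt N}\sum_j\mathbb E_P\big[\bar a_je^{\mathrm is\bar Z}(1-e^{-\mathrm isT_j})\big].$$

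Write $Q_p=N^{-1/2}\sum_j\bar a_jT_j^p$. Expanding to order $M$ gives, for $s\in[0,1]$,

$$|\varphi'(s)+s\varphi(s)|\le\mathbb E_P|Q_1-1|+\sum_{p=2}^M\mathbb E_P|Q_p|+\frac2{\sqrt N}\sum_j\mathbb E_P|T_j|^{M+1}. \tag{3}$$

It suffices to show that the right side tends to zero for some fixed $M$. Integrating $(e^{s^2/2}\varphi)'$ then gives $\varphi(1)\to e^{-1/2}$.

**Case (A).** Bonami's inequality [14] states that $\|f\|_p\le(p-1)^{D/2}\|f\|_2$ for $p\ge2$ and every polynomial $f$ of degree $D$. Take $p=\ln N$ and $w=dP/d\nu$. Interpolation gives $\|w\|_{p/(p-1)}\le\|w\|_2^{2/p}\le e^K$. By Hölder's inequality,

$$\mathbb E_P|f|\le e^K(\ln N)^{D/2}\|f\|_2. \tag{4}$$

Choosing $f=\langle\mu,a\rangle$ yields $\|\mu\|\le e^K\sqrt{\ln N}$.

Let $\theta=k^2/N\le N^{-2\eta}$, and let $S_j=T_j-a_j/\sqrt N$, which does not involve $a_j$. By Khintchine's inequality, every fixed $L^p(\nu)$ norm of $T_j$ and $S_j$ is $O(\sqrt\theta)$. With $R_j=\sum_{l=0}^{p-1}T_j^lS_j^{p-1-l}$, we have

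$$Q_p=\frac1{\sqrt N}\sum_ja_jS_j^p+\frac1N\sum_jR_j-\frac1{\sqrt N}\sum_j\mu_jT_j^p .$$

We bound the three terms in $L^2(\nu)$.

- Each multilinear monomial of $a_jS_j^p$ contains $a_j$ and has degree at most $p+1$. It therefore occurs for at most $p+1$ indices $j$, and the first term has norm $O(\theta^{p/2})$.
- The second term equals $1$ if $p=1$, and otherwise has norm $O(\theta^{(p-1)/2})$.
- The third term has norm $O(\|\mu\|\theta^{p/2})$.

By (4), the right side of (3) is at most a power of $\ln N$ times $O(\sqrt\theta+\sqrt N\theta^{(M+1)/2})$ for odd $M$. This tends to zero once $\eta(M+1)>1/2$.

**Case (B).** Reveal $x_1,\dots,x_N$ in order, and let $\Delta_u$ be the $u$-th martingale difference operator. It annihilates any function that does not depend on $x_u$. For a vector $y$ and a symmetric matrix $W$, this gives

$$\Delta_u\langle y,a\rangle=\sum_{j\in\mathcal N_u}y_j\Delta_ua_j,$$

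$$\Delta_u(\bar a^\top W\bar a)=2\sum_{j\in\mathcal N_u}\Delta_u\big(\bar a_j(W\bar a)_j\big)-\sum_{j,l\in\mathcal N_u}W_{jl}\,\Delta_u(\bar a_j\bar a_l).$$

Apply Cauchy–Schwarz, sum over $u$, and use $|\bar a_j|\le2$. We obtain $\operatorname{Var}_P\langle y,a\rangle\le k\|y\|^2$, and then

$$\operatorname{Var}_P(\bar a^\top W\bar a)\le32k\sum_j\mathbb E_P(W\bar a)_j^2+8k^2\|W\|_F^2\le40k^2\|W\|_F^2. \tag{5}$$

The statistic $\langle\mu,a\rangle$ has mean $\|\mu\|^2$ under $P$ and mean $0$ under $\nu$. Its standard deviation is at most $\sqrt k\|\mu\|$ under both. Since no subsequence is singular, Chebyshev's inequality forces $\|\mu\|^2=O(k)$.

Let $\Lambda$ be the off-diagonal part of the covariance matrix of $P$. Under $P$, the statistic $\bar a^\top\Lambda\bar a$ has mean $\|\Lambda\|_F^2$ and, by (5), standard deviation $O(k\|\Lambda\|_F)$. Its $L^2(\nu)$ norm is at most $(\sqrt2+2\|\mu\|+\|\mu\|^2)\|\Lambda\|_F=O(k\|\Lambda\|_F)$. The same argument forces $\|\Lambda\|_F=O(k)$.

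Now take $M=1$. We have $Q_1=\bar a^\top A\bar a/N$, $\|A\|_F\le k\sqrt N$ and $\|A\|_{\rm op}\le k^2$. Hence

$$\mathbb E_PQ_1=\frac{N-\|\mu\|^2+\langle A,\Lambda\rangle}N=1+O\Big(\frac{k^2}{\sqrt N}\Big),\qquad\operatorname{Var}_PQ_1\le\frac{40k^4}N,$$

$$\sum_j\mathbb E_PT_j^2\le\frac{\|A\|_F^2+\|A\|_{\rm op}\|A\|_F\|\Lambda\|_F}N=O(k^2).$$

The right side of (3) is therefore $O(k^2/\sqrt N)=o(1)$. ∎

**Theorem 4.3 (Limits of certification).** *Fix $\epsilon\in(0,1/10]$, and define $z_\epsilon$ by $\Pr(g\le-z_\epsilon)=\epsilon$.*

*(i) Every sequence of laws, local or not, satisfies $\limsup\Gamma(P)\le\epsilon/z_\epsilon$.*

*(ii) Local laws satisfy $\limsup\Gamma(P)\le\sqrt e\,\epsilon^2$ if $k=o(N^{1/4})$. The same holds if $k\le N^{1/2-\eta}$ and $C_2(P)\le N^K$, for fixed $\eta,K>0$.*

*Proof.* (i) We use the half-space that is extremal for the level-1 inequality [14]. Let $B=\{Z\le-z_\epsilon\}$ and $\tau=\epsilon/\mathbb E_\nu[-Z\mid B]\le\epsilon/z_\epsilon$. Set $r=\tau(1-\mathbf 1_B/\nu(B))$. Since $\nu(B)\to\epsilon$ and $z_\epsilon>1$, we have $|r|\le1$ for large $N$. The function $r$ is symmetric, with $\mathbb E_\nu r=0$ and $\mathbb E_\nu[rZ]=\epsilon$. So $r\in\mathcal R_\epsilon$, and $r\le\tau$ everywhere.

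(ii) Pass to a subsequence that attains the upper limit. If it has a singular subsequence, that limit is $-1$ by Lemma 4.1. Otherwise, apply Lemma 4.2 and then Lemma 4.1. ∎

Since $z_\epsilon\sim\sqrt{2\ln(1/\epsilon)}$ and $\mathbb I\to\epsilon^2/2$, Theorems 3.5 and 4.3 give the following picture of the best certified gain.

1. Without noise, it is $\Theta(\mathbb I)$.
2. On the complete graph, it is $(1+o(1))\sqrt{2\mathbb I/\ln(1/\mathbb I)}$.
3. On $\mathcal G_{3,q}$, it is $\mathbb I^{1/2+o(1)}$. This is the optimal exponent, although each agent reaches only a fraction $\sim N^{-1/3}$ of the team.
4. Under polynomial concentrability, the degree needed to beat $\Theta(\mathbb I)$ is $N^{1/2+o(1)}$.

**The Role of Information in the Value of an Edge.** Pure noise is independent of the data, so its CMI with every regression target is zero. Pruning by CMI deletes every edge of the benchmark and lowers the certified gain from item 2 to item 1. CMI controls the regression error, but it does not measure all that an edge is worth.

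The benchmark also shows why the policy must be cautious. With unlimited data, SCAM-FQI plays $(+1,\dots,+1)$, whose certified gain tends to $-1$ by Lemma 4.1. In particular, the bias terms in the convergence theorem of [1] cannot carry the factor $\gamma^{K-1}$ stated there: at $\gamma=0$, two iterations would make this policy optimal. None of our proofs uses that theorem.

## 5 Conclusions

In this work, we determined how much improvement per-agent datasets certify with independent policies and with fully shared noise. We showed that one round of noise on a graph of degree about $N^{2/3}$ attains the optimal exponent, and that, under polynomial concentrability, noise starts to help at degree $\sqrt N$.

Three questions remain open. We do not know whether the exponents in Theorem 3.5(b) and (c) are tight, or whether degree $N^{2/3}$ is necessary for the optimal exponent. We also do not know whether the concentrability condition can be removed for degrees between $N^{1/4}$ and $N^{1/2}$.

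**Comments on Practical Applicability.** The sparse constructions are asymptotic, and we give no explicit bounds on $N_0$ or $c_m$. Constructions (c) and (d) come with no concentrability guarantee. All gains are expectations over noise drawn afresh in each episode. A team that can store a common random tape and keep a synchronized episode counter can use construction (e) directly; the degree thresholds apply when the graph is the only source of common randomness.
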